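# Upgrading edges in the Graphical TSP on planar graphs without exceeding the budget

Claude

*Autonomous unpublished manuscript*

**Keywords:** GTSP, Edge upgrading, Planar graphs, Approximation schemes

**Abstract**

The Upgrading Graphical Traveling Salesman Problem asks for a cheapest closed walk through all the vertices of a graph when a budget may be spent on improving or building edges. On general graphs, no polynomial algorithm that respects the budget has a constant ratio below 2 unless P = NP, even if all the upgrades have the same price. We prove that on planar graphs this equal-price problem has a deterministic quasi-polynomial approximation scheme that never exceeds the budget, with no restriction on the traversal costs. The scheme rests on a structure theorem. Given any spanning tree, a tour can be changed on a small fraction of the total weight of tour and tree, without using more distinct edges, so that its union with the tree has polylogarithmic treewidth. For planar graphs with arbitrary prices, we give a polynomial scheme that respects the budget when the existing network is free and upgrading shortens the optimal tour by at most a constant factor. Without these two conditions, the scheme exceeds the budget by a factor of at most 1 + ε.

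## 1. Introduction

An authority that can improve only some of its roads must decide together which roads to improve and how to use them. Such network upgrading problems were studied in Paik and Sahni (1995) and Drangmeister et al. (1998). The version in which a prescribed number of arcs may be upgraded appears in Campbell et al. (2006). Many guarantees in this area are bicriteria in the sense of Marathe et al. (1998): the solution is good, but it may spend more than is available.

The Upgrading Graphical Traveling Salesman Problem (U-GTSP) was introduced in Landete et al. (2023), together with a polyhedral study and a branch-and-cut algorithm. That paper shows that choosing the route first and the upgrades afterwards can be arbitrarily bad, and it leaves the fast computation of good solutions for future work. Doubling a budgeted spanning tree (Ravi and Goemans, 1996) gives ratio 2 + ε within the budget. On general graphs this is essentially the best possible (Remark 1).

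Road networks, however, are close to planar. The planar TSP has approximation schemes (Grigni et al., 1995; Arora et al., 1998; Klein, 2008), and the embedding of Le (2026) gives schemes for many other connectivity problems. All these methods add short paths to the solution in order to simplify it. In the U-GTSP those paths must be paid for, and the budget may have no room for a single additional edge.

In this work we simplify a tour without increasing the number of edges it buys. We obtain the following results for planar graphs.

- If all the upgrades have the same price, a tour of cost at most (1 + ε) times the optimum, within the budget, can be found in time $\exp((\log n/\varepsilon)^{O(1)})$. Costs are arbitrary and new edges may be built (Theorem 6). This is our main result.
- For arbitrary prices, the same method gives a guarantee in terms of any spanning tree. It respects the budget if every paid edge of the tree has the least price at which two of the tree's free components can be joined (Theorem 7).
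- If the existing network is free and has a tour within a factor σ of the upgraded optimum, time $n^{O(\sigma/\varepsilon)}$ suffices for arbitrary prices, within the budget. For any instance, time $n^{O(1/\varepsilon)}$ suffices if the budget may grow by a factor 1 + ε (Corollary 1).

Several ideas come from earlier work. Rerouting along nested cycles follows Adler et al. (2017). Gahlawat et al. (2025) showed that logarithmically many such cycles suffice to reroute one simple cycle, and our Theorem 1 extends this to tours. Searching for a solution whose union with a known subgraph has small treewidth is due to Klein and Marx (2014). The sampling in Section 4 is that of Clarkson and Shor (1989), and separators made of few paths of a forest are used in Le (2026). The main new ingredients are Theorems 3 and 4.

Section 2 defines the problem. Section 3 proves the rerouting theorem, Section 4 constructs the separators, and Section 5 combines them into the structure theorem. The algorithms are given in Sections 6 and 7, and Section 8 states what remains open.

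## 2. The problem

In the U-GTSP each edge of a connected graph has several levels, each with a traversal cost and a price. The price is paid once and the cost is paid at every traversal. A connection that does not yet exist has infinite cost at its first level. As in Landete et al. (2023, Theorem 20), we replace the levels of finite cost by parallel edges. A walk that uses several levels of one edge can be moved to the highest of them without loss.

An instance is therefore a multigraph $G=(V,E)$ with non-negative integer costs $c_e$ and prices $\alpha_e$, and a budget $T$. An edge is *free* if $\alpha_e=0$ and *paid* otherwise. A *tour* $H$ is a multiset of edges in which all degrees are even and whose support, $\operatorname{supp}H$, is connected and spanning. Multiplicities above 2 are always lowered to 1 or 2, keeping their parity. The cost $c(H)$ counts multiplicities and the price $\alpha(H)$ does not.

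Let OPT be the least cost of a tour of price at most $T$. We assume that such a tour exists. We also assume OPT > 0, since otherwise it suffices to double a least-priced spanning tree of edges of cost 0.

Except in Remark 1, $G$ is drawn on the sphere without crossings. By replacing each vertex with a path of free edges of cost 0, we assume that all the degrees of $G$ are at most 3. Let $n\ge 2$ bound the numbers of vertices and edges. Running times omit a factor polynomial in the input length.

**Remark 1.** Take a Hamiltonian graph on $p$ vertices, with all costs and prices equal to 1 and $T=p$. Then OPT $=p$. The support of a feasible tour has at most one cycle $C$, so a tour of cost below $2p-2$ costs $2p-|C|$. A ratio $2-\varepsilon$ would thus give a cycle of length at least $\varepsilon p$. Unless P = NP, this is impossible in polynomial time, even in cubic Hamiltonian graphs (Bazgan et al., 1999).

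**Remark 2.** The planar instances of Remark 1 show the obstacle to the usual schemes. If the optimal cycle meets a separating path in $m$ stretches, adding that path exceeds the budget by $m-1$, however short the path is.

We use two elementary operations.

- *Expansion.* If a tree has been contracted, a tour of the contracted graph extends to the original graph by giving each edge of the tree multiplicity 1 or 2, as parity requires.
- *Greedy splitting.* In a rooted forest of total weight at most $M\theta$, repeatedly select a deepest vertex whose remaining subtree weighs more than $\theta$, and discard that subtree. At most $M$ vertices are selected, and deleting them leaves components of weight at most $\theta$. For edge weights and degrees at most 3, it suffices to cut the at most $3M$ edges at these vertices.

We also use four known facts about planar graphs. Vertex weights are non-negative.

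- **(F1)** In a graph with $k$ vertices, one can find in polynomial time $O(\sqrt k)$ vertices whose deletion leaves no component with more than half of the weight (Lipton and Tarjan, 1979).
- **(F2)** Given a spanning forest with $k$ rooted trees, there are $O(\sqrt k)$ paths of the forest, each starting at a root, whose deletion leaves no component with more than half of the weight (Le, 2026, Lemma 3).
- **(F3)** A graph with no $g\times g$ grid minor has treewidth $O(g)$ (Robertson et al., 1994).
- **(F4)** Suppose that a connected loopless graph has treewidth $t\ge1$ and that no vertex has more than 1/6 of the weight. Then some simple closed curve meets the drawing only in $O(t)$ vertices and has at most 2/3 of the weight strictly on each side.

To obtain (F4), double every edge and take a sphere cut decomposition of optimal width (Seymour and Thomas, 1994; Dorn et al., 2010). Move the weight of each vertex to an incident edge, and choose a balanced edge of the decomposition tree.

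## 3. Rerouting a tour

Set $w=\lceil 409\ln n\rceil+2$. A *nest* around an edge $e$ is a sequence of vertex-disjoint cycles $C_1,\dots,C_w$ bounding closed discs $\Delta_1\subset\dots\subset\Delta_w$, such that $e$ and its ends lie in the interior of $\Delta_1$.

**Theorem 1.** *Let $H$ be a tour of a planar multigraph $U$ with at most $n$ edges. Let $e$ be an edge that is not a bridge and has a nest around it. Then $U-e$ has a tour $H'$ that agrees with $H$ outside $\Delta_w$ and satisfies $|\operatorname{supp}H'|\le|\operatorname{supp}H|$.*

**Proof.** Let $\beta$ denote the cycle rank (edges minus vertices plus components), with parallel copies counted separately. Obtain $F_0$ from $H$ by deleting both copies of each doubled edge drawn in $\Delta_w$. Call a multiset $F$ *admissible* if its degrees are even, it agrees with $F_0$ outside $\Delta_w$, it uses each edge in $\Delta_w$ at most once, and $\beta(F)\le\beta(F_0)$.

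Choose an admissible $F$ with the fewest edges off $C_1\cup\dots\cup C_w$ and, subject to this, with the fewest edges. Then $F$ has no cycle in $\Delta_w$, because such a cycle could be deleted.

It suffices to prove that $e\notin F$. Indeed, the part of $U-e$ drawn in $\Delta_w$ is connected. We can therefore complete $F$ to a tour $H'$ by adding doubled edges of that part, each joining two components. Then $\beta(\operatorname{supp}H')\le\beta(\operatorname{supp}H)$, and both supports are connected and spanning.

Suppose that $e\in F$. For $j<w$, choose a vertex set $Q_j$ that contains the vertices of $\Delta_j$ and lies in the interior of $\Delta_{j+1}$, so as to minimize the number $N_j$ of edges of $F$ leaving it. Each $N_j$ is even.

If $N_j\le2$, the forest $F[Q_j]$ is a single path through $e$, and it meets $C_j$ on both sides of $e$. Replacing the part between its first and last vertices on $C_j$ by an arc of $C_j$ contradicts the choice of $F$. Hence $N_j\ge4$ for all $j$. We will prove that

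$$N_1+\dots+N_{i-1}\le 408\,N_i\qquad(1<i<w).\tag{1}$$

The sets of edges counted by the $N_j$ are disjoint, so (1) gives $n\ge4(409/408)^{w-2}>n$, a contradiction.

Fix $i$. Let $A$ be the forest induced by $F$ on its vertices in $Q_i$, let $k=N_i$, and let $N$ be the left-hand side of (1). The $N$ edges counted there are called *steps*.

*(a) Ears.* For $j\le i$, consider the components of $A$ restricted to $Q_j\setminus Q_{j-1}$, where $Q_0=\emptyset$. Some edge of $F$ leaves each of them, since they are trees and all the degrees of $F$ are even. Each of them meets $C_j$. Otherwise it lies outside $C_j$, and removing it from $Q_j$ lowers $N_j$; or it lies inside $C_j$, so that $j>1$ and adding it to $Q_{j-1}$ lowers $N_{j-1}$.

We can thus join these components into one tree by arcs of $C_j$ that have no edge or inner vertex in $F$. Call the chosen arcs *ears*. Deleting the steps from $A$ leaves at least $N+1$ components, so the number of ears is at least

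$$N-(i-1)\ge 3N/4.\tag{2}$$

A vertex is an end of at most two ears. Every cycle formed by ears and edges of $A$ contains at least two steps.

*(b) Lanes.* Let $Z$ consist of the vertices of $A$ that have degree at least 3 in $A$ or are incident with an edge of $F$ leaving $Q_i$. All the leaves of $A$ are of the second kind, so $|Z|\le2k$. The components of $A-Z$ are at most $2k$ paths, called *lanes*, whose vertices have degree 2 in $F$.

Fix an Euler circuit of each component of $F$ and draw it as a circle. Each lane is an interval of one circle. Two ears with their ends in lanes *cross* if their four ends are distinct, lie on one circle, and alternate on it.

Suppose that $m$ disjoint ears and $m$ disjoint subpaths of lanes have the same $2m$ ends, and that replacing the subpaths by the ears turns the circuits involved into one closed walk. This exchange preserves the number of edges minus vertices and creates no component, so the result is admissible. The ears and subpaths together contain a cycle, so a step is removed, while only edges of the $C_j$ are added. Hence **no such exchange exists**.

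In particular, no ear has both ends in one lane. Group the ears that join two lanes into *bundles*, one for each pair of lanes so joined. Contracting the lanes shows, by planarity, that there are at most $6k$ bundles. Two ears of one bundle do not cross, since they would give an exchange with $m=2$.

For each bundle and each of its two lanes, take an ear whose end comes first on the lane and an ear whose end comes last. Mark both ends of these ears, and mark $Z$. At most $50k$ vertices are marked. Call an ear *inner* if neither of its ends is marked. All but at most $100k$ ears are inner.

*(c) Inner ears do not cross.* An inner ear is disjoint from the four extreme ears of its bundle. Its two lanes therefore lie on the same circle, as otherwise it would give, with an extreme ear, an exchange merging two circuits.

Suppose that inner ears $f$ and $g$ cross. Their bundles are different. Choose extreme ears $f'$ and $g'$ of these bundles. If the bundles share a lane, on which $f$ ends before $g$, say, take $f'$ first and $g'$ last on that lane.

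The two lane subpaths between $f$ and $f'$ and the two between $g$ and $g'$ are disjoint, and they alternate on the circle. Removing them leaves four arcs, numbered 1, 2, 3, 4 in circular order. Since $f,f'$ do not cross and $g,g'$ do not cross, the four ears join these arcs in the order 1, 4, 3, 2. This is the double-bridge move of TSP heuristics, and it is a forbidden exchange.

*(d) Counting.* The inner ears are thus non-crossing chords of the circles, and they create at least as many regions as there are chords. At most $2k$ regions have on their boundary a gap between consecutive lanes. Each of the others is bounded by a cycle of ears and lane edges, and so has two steps of its own. There are therefore at most $N/2+2k$ inner ears. By (2), $3N/4\le N/2+102k$, which is (1). ♦

## 4. Separators with light neighborhoods

Theorem 1 removes an edge at the expense of changing the tour near it. We need separators for which the whole affected area has small weight. We begin with a counting bound.

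**Theorem 2.** *In a planar graph, let $\mathcal B$ be a family of disjoint connected vertex sets with weights $0\le\mu(B)\le\theta$. Let $A_1,\dots,A_t$ be disjoint vertex sets. Suppose that each $A_i$ contains a connected set, its core, that meets at most one member of $\mathcal B$. Suppose also that each vertex of $A_i$ is joined to the core by a path in $A_i$ of length at most $r$, where $r\ge1$. Then*

$$\sum_{(i,B):\,A_i\cap B\ne\emptyset}\mu(B)\le18\Big(rt\theta+\sum_{B\in\mathcal B}\mu(B)\Big).$$

**Proof.** The pairs in which $B$ meets the core of $A_i$ contribute at most $t\theta$. For any other pair, fix a shortest path in $A_i$ from the core to $B$. At most $r$ other members of $\mathcal B$ meet this path or the core.

Sample each member independently with probability $p=1/(r+1)$. Keep the pair if $B$ is sampled and those other members are not. This has probability at least $p/\mathrm e$.

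The kept pairs form a simple bipartite minor of the graph, which can be oriented with out-degrees at most 3. Their total weight is thus at most $3t\theta$ plus three times the sampled weight. Taking expectations, the pairs of the second kind contribute at most $3\mathrm e\,((r+1)t\theta+\sum_B\mu(B))$, and the bound follows. ♦

From now on, *distances* in a drawn graph are numbers of edges in the planar graph obtained by placing a new vertex in each face and joining it to the vertices on that face.

**Theorem 3.** *Let $U$ be a planar multigraph with a spanning tree $S$ and non-negative vertex weights $\mu$. Let $\ell,s$ be positive integers, $J$ a non-empty vertex set, and $X$ a non-empty union of components of $S-J$. Then there are*

- *a set $J'$ with $J\subseteq J'\subseteq J\cup X$ and $|J'\setminus J|\le3s$,*
- *a partition of $X\setminus J'$ into parts of at most $|X|/2$ vertices, each a union of components of $S-J'$, and*
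- *sets $P,Y,L\subseteq X$ with $|P|\le s$,*

*such that:*

*(a) every edge between different parts has an end in $Y$ or within distance $4\ell$ of $P$;*

*(b) $L$ contains every component of $S-J'$ in $X$ that comes within distance $\ell$ of $Y$;*

*(c) $\mu(L)=O(\ell\sqrt{|J'|}/s)\,\mu(X)$.*

**Proof.** Root $S$ at a vertex of $J$. Add to $J$ a centroid of the largest component of $S[X]$, so that all the remaining components in $X$ have at most $|X|/2$ vertices. If $\mu(X)=0$, take these components as the parts and $Y=L=X$.

Otherwise let $\theta=\mu(X)/s$. By greedy splitting, add at most $s$ more vertices so that the components in $X$ weigh at most $\theta$. Call these components *branches*.

A vertex of $X$ is *busy* if the branches within distance $2\ell$ of it weigh more than $72\ell\theta$ in total. Let $P$ be a maximal set of busy vertices at pairwise distances greater than $4\ell$. Applying Theorem 2 to the balls of radius $2\ell$ around $P$, with their centers as cores, gives
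$$72\ell\theta|P|\le18(2\ell\theta|P|+s\theta).$$
Hence $|P|\le s$. Every busy vertex is within distance $4\ell$ of $P$.

For $R\subseteq X$, let $\lambda(R)$ be the total weight of the branches within distance $\ell$ of a non-busy vertex of $R$. In each branch, repeatedly select a deepest vertex whose remaining subtree $R$ has $\lambda(R)>5760\,\ell\theta$, and discard that subtree. Let $R_1,\dots,R_q$ be the discarded subtrees.

We claim that $q\le s$. Sample each branch $B$ independently with probability $p_B=\mu(B)/(144\ell\theta)$. For a sampled $B$, let $A_B$ consist of $B$ and of all the paths of length at most $\ell$ that start in $B$ and have no vertex within distance $\ell$ of another sampled branch. The sets $A_B$ are disjoint.

Suppose that $B$ is within distance $\ell$ of a non-busy vertex $v\in R_j$. With probability at least $p_B/2$, $B$ is the only sampled branch within distance $2\ell$ of $v$, and then $v\in A_B$. The expected number of intersecting pairs $(A_B,R_j)$ is thus at least $20q$.

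On the other hand, an $R_j$ contained in a sampled branch belongs to just one such pair. Apply Theorem 2, with unit weights and with the sampled branches as cores, to the remaining $R_j$. The expected number of sampled branches is $s/(144\ell)$, so the expected number of pairs is at most $q+18(s/144+q)$. Therefore $20q\le19q+s/8$, which proves the claim.

Add the $q$ selected vertices to obtain $J'$. Every component of $S-J'$ in $X$ now has $\lambda\le5760\,\ell\theta$. Deleting the edge from each vertex of $J'$ to its parent gives a spanning forest rooted at $J'$. Apply (F2) to it, with weight 1 on $X$ and 0 elsewhere. Each resulting path, without its root, lies in one component of $S-J'$. Let $Y_0$ be the union of the $O(\sqrt{|J'|})$ components in $X$ that meet these paths.

The parts are these components and the components of $U[X\setminus(J'\cup Y_0)]$. Every edge between different parts has an end in $Y_0$. Let $Y$ be the set of non-busy vertices of $Y_0$, and let $L$ be the union of the branches within distance $\ell$ of $Y$. Then (a) and (b) hold, and $\mu(L)=\lambda(Y_0)=O(\sqrt{|J'|}\,\ell\theta)$ gives (c). ♦

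## 5. The structure of near-optimal tours

Fix a spanning tree $S$ of $G$ and a subset $S_0\subseteq S$. The components of $(V,S_0)$ are called *groups*, and an edge between different groups is a *link*. The *width* of a tour $H$ is the treewidth of $(S\cup\operatorname{supp}H)/S_0$. When $S_0$ is empty, every edge is a link and nothing is contracted.

**Theorem 4.** *For every tour $H$, all non-negative edge weights $\omega$, and every $\eta\in(0,1)$, there is a tour $H'$ such that:*

*(a) $\operatorname{supp}H'\subseteq S\cup\operatorname{supp}H$, and $\operatorname{supp}H'$ has no more links than $\operatorname{supp}H$;*

*(b) the edges whose multiplicities differ in $H$ and $H'$ have weight at most $\eta\,\omega(S\cup\operatorname{supp}H)$;*

*(c) $H'$ has width $O(\eta^{-2}\log^8n)$.*

**Proof.** Let $U$ be $(S\cup\operatorname{supp}H)/S_0$ without its loops, and write $S$ also for its spanning tree $S/S_0$. For a vertex $v$ of $U$, let $\mu(v)$ be the weight of the edges of $S\cup\operatorname{supp}H$ having an end in the group $v$. Set
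$$\ell=2w+1,\qquad D=\lfloor\log_2n\rfloor+1,\qquad s=\lceil\kappa\,\ell^2D^3/\eta^2\rceil,$$
where $\kappa$ is a large constant. We delete non-tree edges from $U$ one at a time, while maintaining a tour of $G$ whose links belong to $U$.

*Construction.* Start with a single vertex as $J$ and all the other vertices of $U$ as $X$. To process a pair $(J,X)$, apply Theorem 3 to the current graph $U$. Call an edge *removable* if it joins different parts and has an end in $Y$. Such an edge is not in $S$.

As long as some removable edge $e$ has a nest whose outer disc contains only vertices of $X\setminus J'$, proceed as follows.

First shrink the nest, from the inside out. Deleting the ends of $e$, or the vertices of the previous disc, creates a face. Take as the next cycle the cycle on the boundary of this face that separates it from the exterior of the corresponding old disc. Every vertex of the new $C_w$ is then reached from an end of $e$ through at most $w$ faces.

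Each of these faces either existed when Theorem 3 was applied, or is a union of such faces, each incident with a deleted removable edge. By considering the last face of the second kind, if there is one, we see that all of $C_w$ was then within distance $\ell$ of $Y$. The path in $S$ from any vertex of $\Delta_w$ to $J'$ must meet $C_w$. Theorem 3(b) now shows that all the vertices of $\Delta_w$ belong to $L$.

Next, in the uncontracted graph, contract only the groups that are vertices of $\Delta_w$, and discard the resulting loops. Apply Theorem 1 to the current tour and expand these groups again. The new tour avoids $e$, uses no more links, and changes only edges with an end in a group of $L$. Delete $e$ from $U$.

When no such edge remains, process the pair $(J',X')$ for each part $X'$. Let $H'$ be the final tour.

*Proof of (a) and (b).* Statement (a) holds by construction. The recursion has at most $D$ levels, and always $|J'|\le3sD+1$. The sets $X$ at one level are disjoint. Hence the union of all the sets $L$ has at most a fraction $O(D\ell\sqrt{D/s})\le\eta/2$ of the total of $\mu$. That total is at most $2\omega(S\cup\operatorname{supp}H)$, which gives (b).

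*Proof of (c).* Let $r=4\ell+2$. Suppose that the final graph $U$ has an $h\times h$ grid minor with connected branch sets $V_{ab}$, where $h$ is a sufficiently large constant times $sD^2r$. By (F3), it suffices to reach a contradiction.

Consider a position $(a,b)$ whose coordinates differ from 1 and $h$ by more than $r$. The squares of radii $1,\dots,r$ around it give $r$ disjoint nested cycles of $U$. Let $\Delta(a,b)$ be the closed disc that is bounded by the last cycle and contains $V_{ab}$. Two such discs are disjoint if their positions differ by more than $2r$ in some coordinate.

We construct a chain $X_0\supset X_1\supset\cdots$ of sets of the recursion, starting with the first one. Let $O_j$ be the union of the sets $J'$ and $P$ produced for $X_0,\dots,X_j$, so that $|O_j|\le5sD$. A position is *$j$-spoiled* if its disc contains a vertex of $O_j$. An index is *$j$-safe* if it differs by more than $(j+2)r$ from 1, from $h$, and from both coordinates of every $j$-spoiled position. Each vertex of $O_j$ excludes $O(Dr)$ indices, so safe indices exist for every $j<D$.

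Let $K_j$ be the union of the $V_{ab}$ such that $a$ or $b$ is $j$-safe and both differ from 1 and $h$ by more than $(j+2)r$. This set is non-empty. It is connected by the edges inside its branch sets and between adjacent ones. We claim that $K_j$ lies in one part of $X_j$, which we take as $X_{j+1}$.

Let $(a,b)$ be a position of $K_j$. Its disc avoids $O_j$. If $j=0$, it follows that the vertices of the disc lie in $X_0$. If $j>0$, the boundary of the disc lies in $K_{j-1}\subseteq X_j$, and every vertex of the disc is joined to the boundary in $S-J$. In both cases the disc contains only vertices of $X_j\setminus J'$.

Moreover, a path from $V_{ab}$ to $P$ must meet $r>4\ell$ disjoint cycles. So $V_{ab}$ was not within distance $4\ell$ of $P$ when $X_j$ was processed.

Now take an edge of $K_j$ inside $V_{ab}$, or between $V_{ab}$ and an adjacent branch set. If it joined different parts, it would be removable by Theorem 3(a). The cycles of radii $2,\dots,w+1$ form a nest around it, so it would have been deleted. This proves the claim.

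The claim gives a non-empty set $X_D$ with at most $n/2^D<1$ vertices, a contradiction. ♦

## 6. An approximation scheme

### 6.1. Searching among tours of small width

The graph $G$ may have large treewidth, and the tour of Theorem 4 is unknown. However, a curve that meets the known tree $S$ only a few times has a short description.

**Theorem 5.** *Suppose that all the edges of $S_0$ are free. Given $t\ge1$ and $\eta\in(0,1)$, a list of tours can be computed in time $\exp((t\log n/\eta)^{O(1)})$ with the following property. For every tour $H$ of width at most $t$, some listed tour has price at most $\alpha(H)$ and cost at most $c(H)+\eta\,(c(H)+c(S_0))$.*

**Proof.** By trying all powers of two, assume that we know $W$ within a factor 2 of $c(H)+c(S_0)$. We also try $W=0$, keeping in that case only solutions of cost 0. Round the costs up to multiples of $\eta W/n$, and discard partial solutions whose cost exceeds a sufficiently large constant times $W$. Only $O(n/\eta)$ cost values remain. It suffices to obtain an error of $O(\eta W)$ and then rescale $\eta$.

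Let $D=O(\log n)$ bound the number of times that $n$ can be multiplied by 5/6 before it falls below 1. Set $M=\Theta(t^2D^3/\eta^2)$ and $t'=\Theta(t\sqrt{MD})$, with large enough constants.

*The recursion.* A call receives a set $Q\subseteq S_0$ of cut edges, and we call the components of $(V,S_0\setminus Q)$ its *nodes*. It also receives a union $X$ of nodes and a family $\Sigma$ of nodes outside $X$, called *hubs*. Initially, one vertex is the only hub, $Q$ consists of its edges in $S_0$, and $X$ contains all the other vertices. A call with $X\ne\emptyset$ does the following.

1. By greedy splitting, it adds at most $3M$ edges inside $X$ to $Q$, so that each node in $X$ costs at most $c(S_0[X])/M$.
2. It tries every choice of at most $t'$ nodes in $X$ as new hubs.
3. It tries every division of the walk around the drawn tree $S/(S_0\setminus Q)$ into at most $2t'$ intervals colored 1 or 2. Each remaining node in $X$ takes the color of its first visit. This defines sets $X_1$ and $X_2$.
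4. If both sets have at most $5|X|/6$ vertices, it makes a call on each of them, with the old and the new hubs.

Every vertex of $X$ eventually belongs to a hub. A *partial solution* of a call consists of these eventual hubs and a multiset of edges, each joining one of them to another one or to a member of $\Sigma$. After the hubs are contracted, each hub in $X$ must have even degree and be connected to $\Sigma$. The cost of a partial solution includes twice the cost of its hubs.

The call stores a partial solution of least price for each cost, each vector of degree parities on $\Sigma$, and each partition of $\Sigma$ into connected classes. To fill this table, it combines one entry of each subcall with at most two edge copies for each pair of hubs, at least one of them new. The three edge sets are disjoint, so their prices add. The entries of the first call become tours by expansion, which adds no price.

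The depth is at most $D$, each call tries $n^{O(t')}$ divisions, and it has $O(t'D)$ hubs. This gives the stated running time.

*Correctness.* We exhibit choices for which every edge of $H$ leaving $X$ ends in $\Sigma$, in every call. After step 1, consider $(S\cup\operatorname{supp}H)/(S_0\setminus Q)$ without loops. Deleting the at most $2|Q|=O(MD)$ nodes incident with $Q$ leaves treewidth at most $t$. A $g\times g$ grid minor contains a subgrid of side $\Omega(g/\sqrt{MD})$ that avoids these nodes. By (F3), the graph has treewidth $O(t\sqrt{MD})$.

If some node contains more than $|X|/6$ vertices of $X$, make it the only new hub and take $X_2=\emptyset$. Otherwise apply (F4), weighting each node by its number of vertices in $X$. The nodes of $X$ on the curve become hubs, and the two sides of the curve define $X_1$ and $X_2$. No edge of $H$ joins these two sets. The curve crosses the walk around the tree twice at each of its at most $t'$ nodes, so step 3 tries this division.

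The hubs chosen in this way cost at most $Dt'c(S_0)/M=O(\eta W)$ in total. Contract them in $H$, delete the loops, and delete two copies whenever more than two join the same pair of hubs. The result is among the solutions examined by the recursion. ♦

### 6.2. Equal prices

If all the upgrades have the same price, we may assume that every price is 0 or 1. The difficulty is that a free spanning tree may not exist, or may cost far more than OPT.

**Theorem 6.** *For the U-GTSP on planar graphs with prices in $\{0,1\}$ and arbitrary costs, and for every $\varepsilon\in(0,1)$, a tour of price at most $T$ and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $\exp((\log n/\varepsilon)^{O(1)})$.*

**Proof.** Let $H$ be an optimal tour, and let $\eta\le1/192$ be a small constant times $\varepsilon$. By trying all powers of two, assume that $\mathrm{OPT}\le W<2\,\mathrm{OPT}$. Delete the edges of cost greater than $W$.

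Run Kruskal's algorithm on the free edges. Stop just before adding an edge that would raise the cost of the forest above $3W$, and let $\tau$ be the cost of that edge. If this never happens, let $\tau=\infty$. Let $S_0$ be the forest obtained. Its edges cost at most $\tau$, and every free link costs at least $\tau$. Extend $S_0$ as cheaply as possible to a spanning tree $S$. Then $c(S)\le4W$.

Let $m=\lfloor6\eta W/\tau\rfloor$. We first find a tour $H_1$ with

$$\alpha(H_1)\le T-m,\qquad c(H_1)\le\mathrm{OPT}+192\,\eta W.\tag{3}$$

If $m=0$, take $H_1=H$. Otherwise $\tau\le W$, and so $c(S_0)>2W$. Let $H_0$ be the set of free edges of $\operatorname{supp}H$. Let $\nu$ be the number of components of $(V,H_0)$ minus that of $(V,H_0\cup S_0)$.

The components of $H_0\cup S_0$ are spanned by $H_0$ together with $\nu$ edges of $S_0$. Also, $S_0$ belongs to a minimum spanning forest of $H_0\cup S_0$. Hence $2W<c(S_0)\le W+\nu\tau$, which gives $\nu\ge W/\tau\ge2m$.

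Let $B$ consist of a spanning forest of $H_0\cup S_0$ and the paid edges of $\operatorname{supp}H$. This graph is connected and planar, costs at most $4W$, and has cycle rank at least $\nu$. Each of its cycles contains a paid edge.

While the cycle rank exceeds $\nu/2$, the boundary of some face contains a cycle of cost at most $16W/\nu$. Choose a paid edge $f$ on it. Add the cycle to the tour once or twice, so that $f$ has even multiplicity, and delete $f$ from the tour and from $B$. The result is a tour with one paid edge fewer, and its cost has grown by at most $32W/\nu$. Doing this $m$ times proves (3), since $m\le6\eta\nu$.

Now apply Theorem 4 to $H_1$ with $\omega=c$. Since $c(H_1)\le2W$, the edges that change cost at most $6\eta W$. The resulting tour $H'$ therefore has cost at most $c(H_1)+12\eta W$, and it loses at most $m$ free links. The number of links does not grow, so the number of paid links grows by at most $m$. Every new edge that is not a link belongs to $S_0$ and is free.

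Thus $\alpha(H')\le T$, $c(H')\le\mathrm{OPT}+O(\eta W)$, and $H'$ has width $O(\eta^{-2}\log^8n)$. Apply Theorem 5 and return the cheapest listed tour of price at most $T$. ♦

### 6.3. Arbitrary prices

Given a spanning tree $S$, let $S_0$ be its set of free edges, and let $a$ be the least price of a link of $G$. Define the *excess* of $S$ as
$$x(S)=\sum_{e\in S\setminus S_0}(\alpha_e-a).$$
The excess is zero if $S$ is free or if all its paid edges have price $a$, whatever the other prices are.

**Theorem 7.** *Given a planar U-GTSP instance, a spanning tree $S$ and $\varepsilon\in(0,1)$, a tour of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon c(S)$ and price at most $T+\varepsilon x(S)$ can be computed in time $\exp((\log n/\varepsilon)^{O(1)})$.*

**Proof.** Let $\omega_e=c_e/(\mathrm{OPT}+c(S))$. If $x(S)>0$, add $(\alpha_e-a)/x(S)$ to the weight of each $e\in S\setminus S_0$. Apply Theorem 4 to an optimal tour. The edges that change have weight at most $2\eta$, so the cost grows by at most $4\eta(\mathrm{OPT}+c(S))$.

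Every new paid edge is a link of $S$. At least as many links are dropped, each of price at least $a$. The price therefore grows by at most $2\eta x(S)$. Theorem 5, with $\eta$ a small constant times $\varepsilon$, completes the proof. ♦

## 7. A polynomial scheme

If we may pay for a small part of the tree, no rerouting is needed and a separator recursion gives polynomial time.

**Theorem 8.** *Given a planar U-GTSP instance, a spanning tree $S$ and $\varepsilon\in(0,1)$, a tour of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon c(S)$ and price at most $T+\varepsilon\alpha(S)$ can be computed in time $n^{O(1/\varepsilon)}$.*

**Proof.** Give each $e\in S$ the weight $\omega_e=c_e/c(S)+\alpha_e/\alpha(S)$, omitting any term whose denominator is zero. Let $\kappa$ be a large constant and let $h\ge\kappa$ be an integer. We partition $V$ into subtrees of $S$, again called hubs.

A recursive call receives a vertex set $X$ such that $S[X]$ has at most $3h^2$ components. It also receives a family $\Sigma$ of at most $\kappa h$ earlier hubs that contain all the neighbors of $X$. Initially $X=V$ and $\Sigma=\emptyset$.

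By greedy splitting, divide $S[X]$ into at most $6h^2$ subtrees of weight at most $\omega(S[X])/h^2$. Contract these subtrees and the hubs of $\Sigma$, obtaining a planar graph on at most $7h^2$ vertices. Apply (F1) three times to find at most $\kappa h/2$ of these vertices such that every remaining component has at most half of the vertices of $X$, half of the subtrees, and half of $\Sigma$.

The subtrees in the separator become hubs. For each remaining component, make a call on the union of its subtrees, passing its members of $\Sigma$ and the whole separator. The two conditions on a call are preserved.

The depth is $O(\log n)$, so the set $Z$ of edges inside hubs has weight $O(\log n/h)$. The sets consisting of $\Sigma$ and the separator form a tree decomposition of $G/Z$ of width $O(h)$. Choose $h=O(\log n/\varepsilon)$ so that $\omega(Z)\le\varepsilon/2$.

Round the costs as in Theorem 5. In $G/Z$, run the usual dynamic program that minimizes the price for each rounded cost, each parity vector, and each connectivity partition of a bag. By Bodlaender et al. (2015, Theorem 3.7), a family of weighted partitions of a $k$-set can be reduced to at most $2^k$ members, in $2^{O(k)}$ time per member, without changing the least weight of any connected completion. The program thus takes time $2^{O(h)}n^{O(1)}$.

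It returns a tour of $G/Z$ of price at most $T$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. Expansion adds at most $2c(Z)$ to the cost and $\alpha(Z)$ to the price. ♦

**Corollary 1.** *Consider a planar U-GTSP instance with arbitrary prices.*

*(a) If the free edges contain a tour of cost at most $\sigma\,\mathrm{OPT}$, for a given $\sigma\ge1$, then a tour of price at most $T$ and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $n^{O(\sigma/\varepsilon)}$.*

*(b) In every case, a tour of price at most $(1+\varepsilon)T$ and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $n^{O(1/\varepsilon)}$.*

**Proof.** For (a), apply Theorem 8 to a minimum spanning tree of the free edges, with $\varepsilon/(2\sigma)$ in place of $\varepsilon$.

For (b), the case $T=0$ follows from (a) with $\sigma=1$. Otherwise, by trying powers of two, assume that $\mathrm{OPT}\le W<2\,\mathrm{OPT}$. A minimum spanning tree for the weights $c_e/W+\alpha_e/T$ has cost at most $2W$ and price at most $2T$. Apply Theorem 8 to it, with $\varepsilon/5$ in place of $\varepsilon$. ♦

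The rule used in Landete et al. (2023) to generate costs and prices satisfies the condition in (a) with $\sigma=4$.

## 8. Conclusions

With equal prices, the U-GTSP cannot be approximated within any constant below 2 on general graphs unless P = NP. On planar graphs it has a quasi-polynomial approximation scheme that respects the budget, for arbitrary costs. With arbitrary prices, planar instances have a polynomial scheme within the budget when the existing network is free and the gain from upgrading is bounded. The exponents are large, and the algorithms are not meant to compete with branch-and-cut on instances of practical size.

Two questions remain open. We do not know whether the running time of Theorem 6 can be made polynomial. Nor do we obtain a scheme within the budget for all planar instances with arbitrary prices and unbounded gain, because Theorem 1 controls the number of edges bought and not their individual prices.
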